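\documentclass[12pt]{article}
\usepackage{latexsym,theorem,amsmath,amssymb,natbib}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\title{The Booby Trap Search Game on the Complete Hypergraph Is EXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the search game of Lidbetter and Lin, a Hider booby traps $k$ of $n$ boxes with known rewards. A Searcher opens any subset of the boxes and keeps their contents if she avoids every trap. Lidbetter and Lin solved several cases, judged a general closed form unlikely, and conjectured that some optimal Searcher strategy chooses the sets in its support with probabilities inversely proportional to their rewards. We prove that, when $k$ is part of the input, deciding whether the value reaches a given integer is EXP-complete, even for integer rewards bounded by a polynomial in $n$. Hence, unconditionally, no polynomial or pseudopolynomial algorithm solves the game. For some constant $\gamma>0$, there are games with such rewards whose value has at least $2^{n^\gamma}$ binary digits, and games in which every optimal Searcher strategy uses at least $2^{n^\gamma}$ sets. These results follow from a theorem showing that a list of rewards can encode an exponentially large system of linear inequalities described by a circuit. The conjecture fails already for five boxes and two traps. With two traps and unrestricted integer rewards, every nonempty rational polytope in the unit cube is a linear image of the set of optimal Searcher strategies of some game.
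\end{abstract}

\section{Introduction}

A Searcher faces $n$ boxes, where box $i$ holds a known reward $r_i>0$. A Hider secretly places booby traps in a set $H$ of $k$ boxes, where $1\le k\le n-1$, and the Searcher opens a set $S$. With $r(S)\equiv\sum_{i\in S}r_i$, her payoff is
\[
R(S,H)=\begin{cases} r(S), & \text{if } S\cap H=\emptyset,\\ 0, & \text{otherwise.}\end{cases}
\]
The game is zero-sum. We write $V$ for its value, $R_0$ for the total reward, and $R(p,q)$ for the expected payoff under mixed strategies $p$ and $q$. \cite{LL} introduced the game as a model of reconnaissance over guarded locations and of scheduling on a machine that may crash. They allow a hypergraph to restrict the choice of $S$. All our games are played on the {\em complete} hypergraph, so every $S$ is allowed and an instance consists only of $k$ and the $n$ rewards.

\cite{LL} solved this game for equal rewards, for $k=1$, for $k=n-1$, and for $n=4$, $k=2$. In each case the Searcher has an optimal strategy $p$ for which $p(S)r(S)$ is constant on the support of $p$, and they conjectured that this is always so. They also observed that the case $k=1$ is NP-hard, because it amounts to number partitioning. That case is solvable in polynomial time when the rewards are polynomially bounded integers. They left open whether the general game has a concise solution, and suggested that a simple closed form is unlikely.

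We determine the complexity of the general game. With $k$ part of the input, deciding whether $V\ge v$ is complete for EXP, the class of problems solvable in deterministic exponential time, even for polynomially bounded integer rewards (Theorem~\ref{th:exp}). Since $\mathrm{P}\ne\mathrm{EXP}$, this rules out a polynomial-time algorithm with no unproved assumption. Using a theorem of \cite{KRR}, we show that the hardness persists when an additive error of $2^{-n^\gamma}$ is allowed, for any fixed $\gamma>0$. The solution itself can also be enormous. The value can have $2^{n^{\Omega(1)}}$ digits, and the quantity $p(S)r(S)$, conjectured to take one positive value, can be forced to take $2^{n^{\Omega(1)}}$ different values (Theorem~\ref{th:size}).

For background on search games, see \cite{AG}. \cite{LL2} studied booby trap games in Euclidean space and on networks. \cite{Rostami} solved the one-trap game on trees, and showed that on general networks it is NP-hard and that choosing among the parts of a single partition can be suboptimal. EXP-completeness is known for zero-sum games whose payoffs are specified by a circuit \citep{FKS,FIKU} or by a Boolean formula \citep{Ianovski}, and for a variant of the Colonel Blotto game with a general utility function \citep{Blotto}. In those games the payoff function is supplied as part of the input. \cite{Matuschke} considered robust network flows, where, as here, an adversary destroys everything that meets $k$ chosen elements. He proved $\mathrm{P}^{\mathrm{NP}[\log]}$-hardness by designing networks that restrict the adversary's useful choices. Like the results for circuit games, ours rests on the ability of linear programs to simulate computation \citep{DLR}. The difficulty is that the booby trap game offers no circuit, formula or network in which to write the program.

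Section~\ref{sec:large} shows how $k+1$ large boxes can confine the Searcher to the solutions of a subset-sum equation. Section~\ref{sec:two} treats two traps. It gives a five-box counterexample to the conjecture, and shows that optimal strategies can encode any nonempty rational polytope in the unit cube. Section~\ref{sec:many} proves the main results, and Section~\ref{sec:conclusion} concludes.

\section{The game with $k+1$ large boxes}
\label{sec:large}

Fix $k\ge2$, a set $U$ of {\em small} boxes with positive integer rewards, and a positive integer $b$ for which
\[
\F\equiv\{Y\subseteq U: r(Y)=b\}
\]
is nonempty. A {\em weighting} of a family of sets assigns a nonnegative number $x(Y)$ to each member $Y$. The weight that survives traps in $Z$ is
\[
x[Z]\equiv\sum_{Y:\,Y\cap Z=\emptyset}x(Y),
\]
so $x[\emptyset]$ is the total weight.

Let $(c_0,\ldots,c_k)$ be $(5,3,4)$ if $k=2$, and $(k,k-2,2,\ldots,2)$ if $k\ge3$. In both cases $c_0^2=c_1^2+\cdots+c_k^2$. Define the integers
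\[
v\equiv 3\,r(U)\,\mathrm{lcm}(c_0,\ldots,c_k),\qquad s_i\equiv \frac{v\,(c_0+\cdots+c_k)}{c_i}.
\]
They satisfy
\begin{equation}
\sum_{i=0}^k\frac1{s_i}=\frac1v,\qquad \sum_{i=1}^k\frac1{s_i^2}=\frac1{s_0^2},\qquad s_i\ge s_0>v\ge3r(U).
\label{eq:s}
\end{equation}
Add to $U$ a set $K=\{0,1,\ldots,k\}$ of {\em large} boxes with rewards
\[
r_0=s_0-r(U)+b,\qquad r_i=s_i-b\quad(i=1,\ldots,k).
\]
This section concerns the game on $K\cup U$ with $k$ traps. Call a set $S$ {\em exact} if it contains just one large box $i$ and $r(S)=s_i$. The exact sets are
\[
\{0\}\cup(U\setminus Y)\quad\text{and}\quad\{i\}\cup Y,\qquad Y\in\F,\ i=1,\ldots,k.
\]

We first give a Hider strategy whose best responses are the exact sets. As in the solution of \cite{LL} for $k=1$, it traps small boxes in proportion to their rewards, which makes the payoff quadratic in $r(S)$.

\begin{lemma}
\label{le:hider}
There is a Hider strategy $q$ such that $R(S,q)=v$ for every exact set $S$, and $R(S,q)\le v(1-R_0^{-2})$ for every other set. In particular, $V\le v$.
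\end{lemma}
\textit{Proof.}
For $i=1,\ldots,k$ and $u\in U$, let
\[
q(K\setminus\{0\})=\frac{v(s_0-b)}{s_0^2},\qquad
q(K\setminus\{i\})=\frac{v(s_i+b-r(U))}{s_i^2},
\]
\[
q\big((K\setminus\{0,i\})\cup\{u\}\big)=\frac{v\,r_u}{s_i^2}.
\]
By \eqref{eq:s}, these numbers are positive and their sum is
\[
v\left(\frac{s_0-b}{s_0^2}+\sum_{i=1}^k\frac{s_i+b}{s_i^2}\right)=1.
\]
Suppose that $S\cap K=\{i\}$. The probability that $S$ avoids the traps is
\[
q(K\setminus\{i\})+\frac{v\,r(U\setminus S)}{s_i^2}=\frac{v(2s_i-r(S))}{s_i^2},
\]
where the case $i=0$ uses the second identity in \eqref{eq:s}. Hence
\[
R(S,q)=v\left(1-\frac{(r(S)-s_i)^2}{s_i^2}\right).
\]
The claim follows for these sets, because $r(S)-s_i$ is an integer and $s_i\le R_0$.

If $S\cap K=\emptyset$, the payoff is at most $r(U)\le v/3$. If $S\cap K=\{0,i\}$, then $r(S)\le s_0+s_i\le2s_i$, so the payoff is at most $2s_i\cdot v\,r(U)/s_i^2\le2v/3$. Every remaining set meets a trap with probability 1.
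\hfill $\Box$

\bigskip

The strategy $q$ puts at most one trap in $U$. Whether the Searcher can attain $v$, however, depends on what happens when the Hider puts all $k$ traps there. For a Searcher strategy $p$, define a weighting of $\F$ by
\begin{equation}
x_p(Y)\equiv\frac2v\sum_{i=1}^k s_i\,p(\{i\}\cup Y).
\label{eq:xp}
\end{equation}
We write $O^*(\delta)$ for a quantity of absolute value at most $R_0^c\delta$, where $c$ is an absolute constant.

\begin{lemma}
\label{le:frame}
\begin{enumerate}
\item[(a)] Let $0\le\eta\le1$, and let $x$ be a weighting of $\F$ with $x[\emptyset]=2k$ and
\begin{equation}
x[Z]\ge(1-\eta)(k+2-|Z|)\qquad\text{for all }Z\subseteq U.
\label{eq:survive}
\end{equation}
Then some Searcher strategy $p$ with $x_p=x$ guarantees $(1-\eta)v$.
\item[(b)] If $p$ guarantees $(1-\delta)v$, then $x_p[\emptyset]=2k+O^*(\delta)$. Moreover, $x_p[Z]\ge2-O^*(\delta)$ for every $k$-element set $Z\subseteq U$ that is contained in no member of $\F$.
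\end{enumerate}
\end{lemma}
\textit{Proof.}
(a) The Searcher draws $i\in K$ with probability $v/s_i$ and, independently, $Y\in\F$ with probability $x(Y)/(2k)$. She opens $\{0\}\cup(U\setminus Y)$ if $i=0$, and $\{i\}\cup Y$ otherwise. Then $x_p=x$.

Fix $H$, and write $Z=H\cap U$ and $j=|Z|$. Exactly $j+1$ large boxes are free of traps. Each free box $i\ge1$ contributes $v\Pr(Z\cap Y=\emptyset)=v\,x[Z]/(2k)$ to the expected payoff. Box 0, if free, contributes $v\Pr(Z\subseteq Y)$. There are three cases.
\begin{enumerate}
\item If $j=0$, the payoff is $v$.
\item If $j=1$ and box 0 is free, the two contributions add up to $v$. If $j=1$ and box 0 is trapped, they add up to at least $(1-\eta)v(k+1)/k$.
\item If $2\le j\le k$, at least $j$ of the boxes $1,\ldots,k$ are free. The payoff is then at least $(1-\eta)v\,j(k+2-j)/(2k)$, and $j(k+2-j)-2k=(j-2)(k-j)\ge0$.
\end{enumerate}

(b) Since $R(p,q)\ge(1-\delta)v$, Lemma~\ref{le:hider} shows that the sets that are not exact have total probability at most $R_0^2\delta$. They contribute $O^*(\delta)$ against any $H$. Let $\theta_i$ be the probability of opening an exact set containing the large box $i$. The payoff against $K\setminus\{i\}$ gives $\theta_i\ge v/s_i-O^*(\delta)$. Because $\sum_i\theta_i\le1=\sum_iv/s_i$, it follows that $\theta_i=v/s_i+O^*(\delta)$ for each $i$. This proves the first claim.

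Now let $H=Z$. The set $\{0\}\cup(U\setminus Y)$ avoids $Z$ only if $Z\subseteq Y$, which is excluded. The payoff is therefore $(v/2)x_p[Z]+O^*(\delta)$, which proves the second claim.
\hfill $\Box$

\bigskip

The next lemma lets us use several target sums in place of the single target $b$.

\begin{lemma}
\label{le:tags}
Let $\Omega$ be a set of boxes with positive integer rewards, let $\A\subseteq\{1,\ldots,r(\Omega)\}$, and let $b=2r(\Omega)+1$. Form $U$ by adding to $\Omega$ a {\em tag} $\tau_t$ with reward $b-t$ for each $t\in\A$. Then
\[
\F=\{Y\cup\{\tau_{r(Y)}\}: Y\subseteq\Omega,\ r(Y)\in\A\}.
\]
\end{lemma}
\textit{Proof.}
A set with no tag has reward less than $b$. A set with two or more tags has reward at least $2(b-r(\Omega))>b$. A set $Y\cup\{\tau_t\}$ with $Y\subseteq\Omega$ has reward $b$ exactly when $r(Y)=t$.
\hfill $\Box$

\section{The game with $k=2$ booby traps}
\label{sec:two}

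\subsection{The case with $n=5$ boxes}

The solutions of \cite{LL} establish their conjecture on the complete hypergraph for $n\le4$. It fails as soon as there is a fifth box.

\begin{proposition}
Let $k=2$ and let the rewards be $(2,2,2,2,1)$. Then $V=9/8$, and the Searcher's unique optimal strategy is
\[
p(\{i\})=\frac3{16},\qquad p(\{i,5\})=\frac1{16},\qquad i=1,2,3,4.
\]
On its support, $p(S)r(S)$ takes the two values $3/8$ and $3/16$.
\end{proposition}
\textit{Proof.}
The stated strategy earns $9/8$ against every pair of traps. Let the Hider choose each pair within $\{1,2,3,4\}$ with probability $1/8$, and each other pair with probability $1/16$. Opening $j$ of the first four boxes gives the following expected payoffs.
\[
\begin{array}{l|ccccc}
j&0&1&2&3&4\\ \hline
\text{without box 5}&0&9/8&1&3/8&0\\
\text{with box 5}&3/4&9/8&5/8&0&0
\end{array}
\]
So $V=9/8$, and an optimal $p$ uses only the sets $\{i\}$ and $\{i,5\}$ with $i\le4$. It must earn exactly $9/8$ against each of the ten pairs, since the Hider uses them all. The pairs containing box 5 force any three of the numbers $p(\{i\})$ to sum to $9/16$, so each is $3/16$. The other pairs then force any two of the numbers $p(\{i,5\})$ to sum to $1/8$, so each is $1/16$.
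\hfill $\Box$

\subsection{The case with any number of boxes}

With more boxes, optimality can impose arbitrary rational linear conditions on the Searcher. We describe such conditions in a form that will also serve in Section~\ref{sec:many}.

Let $\ell\ge1$ and $N=2^\ell$. We consider variables $z_0,\ldots,z_{N-1}$, always subject to
\begin{equation}
z\in[0,1]^N,\qquad z_0=1.
\label{eq:cube}
\end{equation}
A {\em linear system of order $\ell$} consists of at most $N$ inequalities $\sum_\beta a_{\alpha\beta}z_\beta\ge0$, with integer coefficients $|a_{\alpha\beta}|\le N$. Constant terms are written as multiples of $z_0$. The system is {\em described} by a Boolean circuit that computes $a_{\alpha\beta}$ from $\alpha$ and $\beta$.

An {\em addition system of order $\ell$} is a set of equations $z_\alpha+z_\beta=z_\gamma$, described by a circuit that recognizes the triples $(\alpha,\beta,\gamma)$ that occur. The {\em defect} of a system of either kind is the least $\eta\ge0$ such that some $z$ satisfying \eqref{eq:cube} violates no constraint by more than $\eta$. Thus a system has a solution if and only if its defect is 0.

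\begin{lemma}
\label{le:normal}
From a circuit describing a linear system of order $\ell$ and defect $\eta$, one can compute in polynomial time a circuit describing an addition system of order $O(\ell)$ whose defect $\eta'$ satisfies $\eta'\le\eta\le2^{O(\ell)}\eta'$. Its variables include the original ones, and its solutions project onto the solutions of the linear system.
\end{lemma}
\textit{Proof.}
Introduce a zero variable $z_\bot$ by the equation $z_\bot+z_0=z_0$. For each $\beta$, use $2\ell$ successive halving equations to obtain a variable $y_\beta=z_\beta/N^2$. Write inequality $\alpha$ as $P_\alpha\ge M_\alpha$, where $P_\alpha$ collects the positive coefficients. Compute $P_\alpha/N^2$ by $N^2$ additions starting from $z_\bot$. Step $(\beta,t)$, for $1\le t\le N$, adds $y_\beta$ if $a_{\alpha\beta}\ge t$ and adds $z_\bot$ otherwise. Compute $M_\alpha/N^2$ similarly, and require that adding a slack variable to it gives $P_\alpha/N^2$.

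Each variable has an index of $O(\ell)$ bits, and the equations can be recognized using the given circuit. A vector satisfying \eqref{eq:cube} with violation at most $\eta$ extends to values in $[0,1]$ that violate only the slack equations, by at most $\eta/N^2$. Conversely, errors of at most $\eta'$ in the equations cause errors $O(\eta')$ in each $y_\beta$ and $O(N^2\eta')$ in each sum. The original inequalities then hold to within $O(N^4\eta')$.
\hfill $\Box$

\begin{theorem}
\label{th:polytope}
For every nonempty rational polytope $P\subseteq[0,1]^d$, there is a game with $k=2$ and positive integer rewards such that $P$ is the image of the set of optimal Searcher strategies under a linear map.
\end{theorem}
\textit{Proof.}
By Lemma~\ref{le:normal}, $P$ is a coordinate projection of the solution set of an addition system, with $N$ variables, say. We may assume $\alpha\ne\beta$ in each equation, since a variable can be duplicated by adding $z_\bot$ to it.

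Let $I=\{0,\ldots,N-1\}\times\{0,1\}$. The {\em items} are the elements of two copies $I'$ and $I''$ of $I$, together with two further items $e$ and $f$. Consider the following pairs $(A,B)$ of subsets of $I$:
\begin{enumerate}
\item $(\emptyset,\emptyset)$, and $(\{i\},\{i\})$ for each $i\in I$;
\item $(\{(\alpha,0),(\alpha,1)\},\{(0,1)\})$ for each $\alpha$;
\item $(\{(\alpha,1),(\beta,1)\},\{(\gamma,1)\})$ for each equation $z_\alpha+z_\beta=z_\gamma$.
\end{enumerate}
Each pair defines a partition of the items into the four parts
\[
(I'\setminus A')\cup B'',\qquad(I''\setminus B'')\cup A',\qquad\{e\},\qquad\{f\}.
\]
Call nonnegative item weights {\em balanced} if every part of every partition has weight 1. Equivalently, $I'$, $I''$, $e$ and $f$ each have weight 1, and $A'$ and $B''$ have equal weight for each pair. The balanced weights are therefore those that give weight 1 to $e$ and $f$ and, in both copies, weight $z_\alpha/N$ to $(\alpha,1)$ and $(1-z_\alpha)/N$ to $(\alpha,0)$, for a solution $z$.

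Create a box for each part of each partition, with distinct powers of 2 as rewards. Represent an item by the set of boxes whose parts contain it. The pairs of the first type ensure that these sets are distinct. Apply Lemma~\ref{le:tags} with $\A$ the set of their rewards, so that the members of $\F$ correspond to the items, and add the three large boxes of Section~\ref{sec:large}.

If $x$ is balanced, then $x[\emptyset]=4$ and each trap destroys weight at most 1. Thus \eqref{eq:survive} holds with $\eta=0$, so $V=v$ and $x=x_p$ for some optimal $p$. Conversely, let $p$ be optimal. No member of $\F$ contains two boxes from the same partition. By Lemma~\ref{le:frame}(b), the four parts of a partition have total weight 4 under $x_p$, and any two of them have weight at least 2. Hence $x_p$ is balanced. Finally, $z$ is a linear function of $x_p$, which is a linear function of $p$.
\hfill $\Box$

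\section{The game with any number of booby traps}
\label{sec:many}

The game in Theorem~\ref{th:polytope} has more boxes than the system has variables. When $k$ may grow, a small game can encode an exponentially large system.

\begin{theorem}
\label{th:main}
There are a constant $c$ and a polynomial-time algorithm with the following property. Given a circuit describing a linear system of order $\ell$ and defect $\eta$, the algorithm produces a game with $n$ boxes and $k$ traps, and a positive integer $v$, such that the following hold.
\begin{enumerate}
\item[(a)] The rewards and $v$ are positive integers at most $n^c$, and $n$ is at least the size of the circuit.
\item[(b)] The value satisfies
\[
\frac{\eta}{2^{c\ell}n^c}\le1-\frac Vv\le\eta.
\]
\item[(c)] If $\eta=0$, there are a number $\kappa>0$ and disjoint families $\mathcal S_\alpha$, each of $2k$ sets of boxes, such that
\[
z_\alpha=\kappa\sum_{S\in\mathcal S_\alpha}p(S)r(S)
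\]
maps the optimal Searcher strategies $p$ onto the solutions $z$ of the system.
\end{enumerate}
\end{theorem}

The proof has three steps. First, we express the variables as weights on subsets of a small ground set, and each constraint as a lower bound on the weight inside some set $Q$. Second, we build a hypergraph in which the only trap placements that matter are those that test one of these constraints. Third, we choose small rewards that turn this hypergraph into the family $\F$ of Section~\ref{sec:large}. By Lemma~\ref{le:normal}, we may start from an addition system. Its defect is at most 1, as the vector of ones shows.

\subsection{From equations to blocks}

Fix an addition system of order $\ell$, with $N=2^\ell$, and write $[j]=\{1,\ldots,j\}$. Let $X$ be the disjoint union of five {\em blocks}. The blocks $X_1,X_2,X_3$ are copies of $[\ell+1]\times\{0,1\}$, and $X_4,X_5$ are copies of $[\ell+1]$. A {\em term} is a subset of some $X_i$ of size $h_i$, where $h_1=h_2=h_3=\ell+1$ and $h_4=h_5=1$.

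For $i\le3$ and $e\in\{0,1\}$, let $T_i(\alpha,e)\subseteq X_i$ be the term $\{(j,w_j):j\in[\ell+1]\}$, where $w$ is the $\ell$-bit expansion of $\alpha$ followed by $e$. For $J\subseteq[\ell+1]$, write $J_4$ and $J_5$ for its copies in $X_4$ and $X_5$. Let $\pi$ be the probability distribution on $[\ell+1]$ with $\pi(j)=2^{-j}$ for $j\le\ell$ and $\pi(\ell+1)=2^{-\ell}$. Put $L=[\ell]_4$ and $L'=[\ell-1]_4$. The following subsets of $X$ are {\em admissible}:
\begin{enumerate}
\item[(A1)] the five blocks;
\item[(A2)] $J_4\cup J'_5$, whenever $\pi(J)+\pi(J')=1$;
\item[(A3)] $T_i(\alpha,0)\cup T_j(\alpha,1)\cup L$, for all $\alpha$ and all distinct $i,j\le3$;
\item[(A4)] $T_1(0,1)\cup L$;
\item[(A5)] for each equation $z_\alpha+z_\beta=z_\gamma$, the two sets
\[
T_1(\alpha,1)\cup T_2(\beta,1)\cup T_3(\gamma,0)\cup L,\qquad
T_1(\alpha,0)\cup T_2(\beta,0)\cup T_3(\gamma,1)\cup L'.
\]
\end{enumerate}
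A circuit recognizing the admissible sets can be computed in polynomial time.

For a weighting $\mu$ of the terms, let $\mu\langle Q\rangle$ be the total weight of the terms contained in $Q$. We say that $\mu$ has {\em error at most $\delta$} if $\mu\langle X\rangle\le5+\delta$ and $\mu\langle Q\rangle\ge1-\delta$ for every admissible $Q$.

\begin{lemma}
\label{le:blocks}
\begin{enumerate}
\item[(a)] If $z$ satisfies \eqref{eq:cube} and violates no equation by more than $\eta$, then there is a weighting $\mu$ with error at most $\eta$, with $\mu\langle X\rangle=5$, and with $N\mu(T_1(\alpha,1))=z_\alpha$ for all $\alpha$.
\item[(b)] If $\mu$ has error at most $\delta$, then $z_\alpha\equiv N\mu(T_1(\alpha,1))$ satisfies \eqref{eq:cube} and all the equations to within $O(N^2\delta)$. In particular, the defect is $O(N^2\delta)$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
(a) Use the weights $\pi$ on $X_4$ and $X_5$. For $i\le3$, set
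\begin{equation}
\mu(T_i(\alpha,1))=\frac{z_\alpha}N,\qquad\mu(T_i(\alpha,0))=\frac{1-z_\alpha}N,
\label{eq:mu}
\end{equation}
and give all other terms weight 0. Then $\mu\langle L\rangle=1-1/N$ and $\mu\langle L'\rangle=1-2/N$. The sets in (A1)--(A4) have $\mu\langle Q\rangle=1$, and the two sets in (A5) have $\mu\langle Q\rangle=1\pm(z_\alpha+z_\beta-z_\gamma)/N$.

(b) By (A1) and the bound on the total weight, $\mu\langle X_i\rangle=1+O(\delta)$ for each $i$. Suppose $\pi(J)=\pi(J')$. Applying (A2) first with $J$ complemented and then with $J'$ complemented gives $\mu\langle J_4\rangle=\mu\langle J'_5\rangle+O(\delta)$.

Let $t_j=\mu\langle\{j+1,\ldots,\ell+1\}_4\rangle$. For $1\le j\le\ell$, compare both $\{j\}_4$ and $\{j+1,\ldots,\ell+1\}_4$ with $\{j\}_5$ to obtain $t_{j-1}=2t_j+O(\delta)$. Since $t_0=1+O(\delta)$, we have $t_j=2^{-j}+O(\delta)$. Hence
\begin{equation}
\mu\langle L\rangle=1-\frac1N+O(\delta),\qquad\mu\langle L'\rangle=1-\frac2N+O(\delta).
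\label{eq:L}
\end{equation}

For distinct $i,j\le3$, let $w_{ij\alpha}=\mu(T_i(\alpha,0))+\mu(T_j(\alpha,1))$. By (A3), $w_{ij\alpha}\ge1/N-O(\delta)$. On the other hand,
\[
\sum_\alpha(w_{ij\alpha}+w_{ji\alpha})\le\mu\langle X_i\rangle+\mu\langle X_j\rangle=2+O(\delta).
\]
So every $w_{ij\alpha}$ equals $1/N+O(N\delta)$. Comparing $w_{ij\alpha}$ with $w_{ij'\alpha}$, where $\{i,j,j'\}=\{1,2,3\}$, shows that $\mu(T_j(\alpha,1))$ is independent of $j$ up to $O(N\delta)$. Thus \eqref{eq:mu} holds to within $O(N\delta)$, and so $0\le z_\alpha\le1+O(N^2\delta)$.

Together with \eqref{eq:L}, condition (A4) now gives $z_0\ge1-O(N^2\delta)$, and (A5) gives $|z_\alpha+z_\beta-z_\gamma|=O(N^2\delta)$. To bound the defect, truncate each coordinate at 1 and reset $z_0$ to 1.
\hfill $\Box$

\subsection{From blocks to a hypergraph}

We now add sets of weight 1, called {\em checks}, that survive if the Hider attempts an illegitimate test. The Searcher must not be able to move weight from the checks to the terms. We therefore arrange that each check can be made the sole survivor, a property similar to the minimal unsatisfiability studied by \cite{PW}. We obtain it from the theorem of \cite{DH}: if $A$ is a set of residues modulo a prime $m+1$, then at least $\min\{m+1,2|A|-3\}$ residues are sums of two distinct elements of $A$.

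Regard the elements of $X$ as Boolean variables. By introducing a variable for each gate of the circuit that recognizes admissibility, we obtain a formula $\Phi$ in conjunctive normal form, with one to three literals per clause, that has the following property. A set $Q\subseteq X$ is admissible if and only if it is the set of false variables of $X$ in some satisfying assignment of $\Phi$.

Choose a prime $m+1\ge7$ of polynomial magnitude such that $m$ is at least the number of variables, twice the number of clauses, and the size of the original circuit. Add unused variables, so that there is one variable $\xi_a$ for each nonzero residue $a$ modulo $m+1$. Repeat clauses, so that there is one clause $C_a=C_{-a}$ for each pair $\{a,-a\}$ of nonzero residues.

The hypergraph $G_1$ has as vertices the $2m$ literals, a {\em guard} $g_a$ for each residue $a$, and one further vertex $o$. We identify a variable with its positive literal and a clause with its set of literals. For each unordered pair of distinct residues $a,a'$, there is a hyperedge, the check
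\[
\{g_a,g_{a'}\}\cup
\begin{cases}
\{\xi_{a+a'},\neg\xi_{a+a'}\},&\text{if }a+a'\ne0,\\
C_a,&\text{if }a+a'=0.
\end{cases}
\]
The other hyperedges are the sets $\{o\}\cup T$, one for each term $T$.

\begin{lemma}
\label{le:checks}
If a set $Z$ of at most $m$ vertices of $G_1$ meets every check, then $|Z|=m$, $o\notin Z$, and $X\setminus Z$ contains an admissible set.
\end{lemma}
\textit{Proof.}
Let $A=\{a:g_a\notin Z\}$, which is nonempty. The set $Z$ contains $m+1-|A|$ guards, so it has at most $|A|-1$ other vertices. It must contain a literal of every check with $a,a'\in A$. Consider three cases.
\begin{enumerate}
\item Suppose $|A|\le3$. Then $Z$ has at least $|A|-1$ literals. This is immediate for $|A|\le2$. For $|A|=3$, the three pairwise sums are distinct, so at least two are nonzero. Hence $|Z|=m$, $o\notin Z$, and $Z$ has at most two literals. It therefore misses a whole block, which is admissible.
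\item Suppose $4\le|A|\le m$. At least $\min\{m,2|A|-4\}\ge|A|$ nonzero residues are sums of two distinct elements of $A$. Each requires its own literal in $Z$, which is impossible.
\item Suppose $|A|=m+1$. Then $Z$ consists of one literal of each of the $m$ variables, and it meets every clause. So $Z$ is the set of true literals of a satisfying assignment, and $X\setminus Z$ is admissible. \hfill $\Box$
\end{enumerate}

Lemma~\ref{le:frame} requires the total weight to be twice the number of traps. To arrange this, put
\[
W=\binom{m+1}2+5,\qquad D=2W-4m,\qquad k=2m+D.
\]
Then $D$ is positive and even, and $2W+D=2k$. Let $G$ be the disjoint union of two copies of $G_1$ and $D$ singleton hyperedges. For a weighting $x$ of $G$, let $\bar x$ be the weighting of $G_1$ obtained by averaging over the two copies, and let $\mu_x(T)=\bar x(\{o\}\cup T)$.

\begin{lemma}
\label{le:G}
\begin{enumerate}
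\item[(a)] If $\mu\langle X\rangle=5$ and $\mu$ has error at most $\eta\le1$, then there is a weighting $x$ of $G$ with $\mu_x=\mu$ and $x[\emptyset]=2k$, such that $x[Z]\ge(1-\eta)(k+2-|Z|)$ for every vertex set $Z$.
\item[(b)] If $x[\emptyset]\le2k+\delta$ and $x[Z]\ge2-\delta$ whenever $|Z|=k$, then $\mu_x$ has error $O(k\delta)$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
(a) Give each check and each singleton weight 1, and give each copy of $\{o\}\cup T$ weight $\mu(T)$. The total is $2W+D=2k$. We claim that
\begin{equation}
\bar x[Z]\ge(1-\eta)(m+1-|Z|)
\label{eq:copy}
\end{equation}
for every vertex set $Z$ of $G_1$. This is trivial for $|Z|>m$, and we proceed by downward induction on $|Z|$. If $Z$ misses a check, adding a vertex of that check to $Z$ reduces $\bar x[Z]$ by at least 1, so the induction hypothesis gives \eqref{eq:copy}. Otherwise, Lemma~\ref{le:checks} gives $|Z|=m$ and $\bar x[Z]=\mu\langle X\setminus Z\rangle\ge1-\eta$.

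Now add \eqref{eq:copy} for the two copies and count the surviving singletons. The result follows because $2(m+1)+D=k+2$.

(b) All hyperedges of a copy of $G_1$ can be destroyed by trapping $o$ and $m$ guards. Do this in both copies, and trap $D-2$ singletons. It follows that any two singletons have weight at least $2-\delta$, so all the singletons together have weight at least $D-D\delta/2$. Hence $\bar x[\emptyset]\le W+O(k\delta)$.

Next, trap every singleton, together with the same set $Z$ of $m$ vertices in both copies. This gives
\begin{equation}
\bar x[Z]\ge1-\delta/2.
\label{eq:avg}
\end{equation}
If $Z$ consists of $o$ and all guards other than $g_a$ and $g_{a'}$, the only survivor is the check for $a,a'$. So each of the $W-5\le k$ checks has weight at least $1-\delta/2$ under $\bar x$, and $\mu_x\langle X\rangle\le5+O(k\delta)$.

Finally, let $Q$ be admissible, and let $Z$ be the set of true literals of a corresponding satisfying assignment. The survivors are the hyperedges $\{o\}\cup T$ with $T\subseteq Q$. By \eqref{eq:avg}, $\mu_x\langle Q\rangle\ge1-\delta/2$.
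\hfill $\Box$

\subsection{From the hypergraph to rewards}

We write the rewards digit by digit, as in the reduction of \cite{Karp} to the knapsack problem. Although $G$ has exponentially many hyperedges in $\ell$, a constant number of digits will suffice.

\begin{lemma}
\label{le:rewards}
Let $\Omega$ be the vertex set of $G$. One can compute in polynomial time positive integer rewards on $\Omega$, bounded by a polynomial in $|\Omega|$, and a set $\A\subseteq\{1,\ldots,r(\Omega)\}$ such that the hyperedges of $G$ are exactly the sets $Y\subseteq\Omega$ with $r(Y)\in\A$. Moreover, all hyperedges with the same reward have a common vertex.
\end{lemma}
\textit{Proof.}
Number the vertices $1,\ldots,\omega$. The reward of vertex $j$ has 18 digits in base $\omega^6+1$. Six of them are $1,j,j^2,\ldots,j^5$. Ten indicate whether $j$ belongs to each of the ten copies of blocks, and two indicate whether $j$ is each of the two copies of $o$.

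There are no carries when rewards are added. Thus $r(Y)$ determines $|Y|$, the first five power sums of $Y$, the number of its vertices in each block, and which copies of $o$ it contains. By Newton's identities, a set of at most five vertices is the only set with its reward.

Put into $\A$ the rewards of all checks and singleton hyperedges, each of which has at most five vertices. Also include every integer up to $r(\Omega)$ whose digits record, for some copy of $G_1$ and some $i$, the vertex $o$, exactly $h_i$ vertices of $X_i$, and $h_i+1$ vertices in all. The sets with these latter rewards are exactly the hyperedges $\{o\}\cup T$. If several hyperedges have the same reward, they are all of this type and contain the same copy of $o$.
\hfill $\Box$

\bigskip

\noindent\textit{Proof of Theorem~\ref{th:main}.}
Convert the linear system into an addition system with defect $\eta'$ and $N'=2^{O(\ell)}$ variables. Construct $G$ and $k$, and assign the rewards of Lemma~\ref{le:rewards}. Add the tags of Lemma~\ref{le:tags}, and then the large boxes of Section~\ref{sec:large}. All of this takes polynomial time, since the terms need not be listed, and (a) holds. We identify each hyperedge of $G$ with the member of $\F$ obtained by adding its tag.

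Take a vector $z$ attaining the defect $\eta'$. Lemmas~\ref{le:blocks}(a) and~\ref{le:G}(a) give a weighting $x$ of total weight $2k$ that satisfies \eqref{eq:survive}, with $\eta'$ in place of $\eta$, for every $Z\subseteq\Omega$. The inequality extends to sets $Z$ that contain tags. Indeed, by Lemma~\ref{le:rewards}, a tag can be replaced by a vertex common to all hyperedges carrying that tag, and this increases neither $x[Z]$ nor $|Z|$. Lemma~\ref{le:frame}(a) now gives $V\ge(1-\eta')v\ge(1-\eta)v$.

Conversely, let $p$ be optimal, and let $\delta=1-V/v$, which is nonnegative by Lemma~\ref{le:hider}. Every member of $\F$ has at most $m+2<k$ boxes, so Lemma~\ref{le:frame}(b) applies to every $k$-element subset of $\Omega$. By Lemma~\ref{le:G}(b), $\mu_{x_p}$ has error at most $n^{O(1)}\delta$. Lemmas~\ref{le:blocks}(b) and~\ref{le:normal} give $\eta\le2^{O(\ell)}n^{O(1)}\delta$, which proves (b).

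Suppose $\eta=0$, so that $\delta=0$. The second argument shows that $z_\alpha=N'\mu_{x_p}(T_1(\alpha,1))$ is a solution for every optimal $p$. The first shows that every solution arises in this way. Let $\mathcal S_\alpha$ consist of the sets $\{i\}\cup Y$, where $1\le i\le k$ and $Y$ is either tagged copy of $\{o\}\cup T_1(\alpha,1)$. By \eqref{eq:xp}, part (c) holds with $\kappa=N'/v$.
\hfill $\Box$

\subsection{The complexity of the value}

Exact hardness follows directly from Theorem~\ref{th:main}. For the statement about approximation, we also need a result on one-round proofs with several provers.

In such a proof, a verifier uses a random string $\rho$ to choose a tuple $\mathbf q(\rho)$ of questions, one for each prover. It accepts or rejects after receiving a tuple $\mathbf a$ of answers. A strategy for the provers is a family of distributions $P(\cdot\mid\mathbf q)$. It is {\em $\varepsilon$-no-signaling} if, whenever two question tuples agree on a set of provers, the two distributions of the answers of those provers are within statistical distance $\varepsilon$. We use the following consequence of the theorem of \cite{KRR}. Every language in EXP has a polynomial-time verifier and a polynomial $h$ with two properties.
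\begin{enumerate}
\item On an input in the language, some $0$-no-signaling strategy is accepted with probability at least $3/4$.
\item On any other input $w$, no $2^{-h(|w|)}$-no-signaling strategy is accepted with probability greater than $1/2$.
\end{enumerate}

\begin{theorem}
\label{th:exp}
Let $c$ be the constant of Theorem~\ref{th:main}. Consider games with $n$ boxes and positive integer rewards at most $n^c$, where $k$ and an integer $v$ are part of the input.
\begin{enumerate}
\item[(a)] Deciding whether $V\ge v$ is EXP-complete under polynomial-time many-one reductions. For some $\gamma>0$, no deterministic algorithm decides it in time $O(2^{n^\gamma})$.
\item[(b)] For every fixed $\gamma>0$, it is EXP-hard to distinguish $V=v$ from $V\le v-3\cdot2^{-n^\gamma}$. Hence it is EXP-hard to approximate $V$ to within $2^{-n^\gamma}$.
\end{enumerate}
\end{theorem}
\textit{Proof.}
(a) The payoff matrix has at most $2^n$ rows and columns, so linear programming places the problem in EXP.

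For hardness, fix a deterministic one-tape machine that halts in exponential time, and consider its computation table on an input $w$. The entry at time $t+1$ and position $j$ is a fixed function $f$ of the entries at time $t$ and positions $j-1,j,j+1$. Introduce a variable $z_{t,j,\sigma}$ for each possible entry $\sigma$. Require it to be 1 for the known entries in the first row and the boundary columns, and to be 0 whenever $\sigma$ records the rejecting state. At interior positions, require
\[
z_{t+1,j,f(\sigma,\sigma',\sigma'')}\ge z_{t,j-1,\sigma}+z_{t,j,\sigma'}+z_{t,j+1,\sigma''}-2
\]
for all $\sigma,\sigma',\sigma''$. A circuit describing this system can be computed in time polynomial in $|w|$.

If the machine accepts, the indicator of its table is a solution. By induction on $t$, every solution equals 1 on the entries of the table, so there is no solution if the machine rejects. By Theorem~\ref{th:main}(b), the resulting game has $V\ge v$ exactly when the machine accepts. Since $n$ is polynomial in $|w|$, the time bound follows from the deterministic time hierarchy theorem.

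(b) Take a verifier as above and an input $w$. Use variables $P(\mathbf a\mid\mathbf q)$, together with copies $P'(\mathbf a\mid\rho)$ constrained to equal $P(\mathbf a\mid\mathbf q(\rho))$. Require that each $P(\cdot\mid\mathbf q)$ sum to 1, and impose the equalities of marginals that define a $0$-no-signaling strategy. Finally, require that four times the sum of $P'(\mathbf a\mid\rho)$ over accepting pairs $(\rho,\mathbf a)$ be at least three times the number of random strings. This is a linear system of order $\ell$ polynomial in $|w|$, and each coefficient is computable in polynomial time.

If $w$ is in the language, the system has a solution. Otherwise, let $\eta$ be its defect. If $\eta<1/2$, normalizing a vector that attains the defect gives a $2^{O(\ell)}\eta$-no-signaling strategy, which is accepted with probability at least $3/4-2^{O(\ell)}\eta$. So in any case $\eta\ge2^{-h(|w|)-O(\ell)}$. Theorem~\ref{th:main}(b) gives $v-V\ge2^{-h'(|w|)}n^{-c}$ for some polynomial $h'$.

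Adding idle gates to the circuit changes neither $\ell$ nor $\eta$. By Theorem~\ref{th:main}(a), polynomially many such gates ensure that $n^\gamma\ge h'(|w|)+c\log_2n+2$, which completes the proof.
\hfill $\Box$

\subsection{The size of the solution}

A quantity that is hard to compute might still be short to write down. This too fails for the booby trap game.

\begin{theorem}
\label{th:size}
There is a constant $\gamma>0$ such that each of the following holds for games with arbitrarily large $n$ and positive integer rewards at most $n^c$.
\begin{enumerate}
\item[(a)] For every optimal Searcher strategy $p$, the quantity $p(S)r(S)$ takes at least $2^{n^\gamma}$ distinct positive values. In particular, $p$ uses at least $2^{n^\gamma}$ sets.
\item[(b)] The denominator of $V$, in lowest terms, has at least $2^{n^\gamma}$ binary digits.
\end{enumerate}
\end{theorem}
\textit{Proof.}
Let $M=2^{\ell-2}$, and consider the linear system of order $\ell$ given by
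\[
2z_\alpha=z_{\alpha-1},\qquad\alpha=1,\ldots,M.
\]
It is described by a circuit of size polynomial in $\ell$, so Theorem~\ref{th:main} produces a game with $n\le\ell^{O(1)}$. Every solution has $z_\alpha=2^{-\alpha}$ for $\alpha\le M$. For any optimal $p$, the largest value of $p(S)r(S)$ over $\mathcal S_\alpha$ therefore lies in the interval $[2^{-\alpha}/(2k\kappa),\,2^{-\alpha}/\kappa]$. No number lies in more than $1+\log_2(2k)$ of these intervals. So there are at least $M/(1+\log_2(2k))$ distinct positive values, which proves (a) for a small enough $\gamma$ and all large $\ell$.

For (b), add the inequality $z_M\le0$. The new system has defect $0<\eta\le2^{-M}$, so its game satisfies $0<v-V\le v2^{-M}$. The value $V$ is rational and $v$ is an integer. Hence the denominator of $V$ is at least $2^M/v\ge2^M/n^c$, which proves (b).
\hfill $\Box$

\bigskip

The conjecture of \cite{LL} would have made $V$ an integer divided by $\sum_{S\in\mathcal S}1/r(S)$, for some family $\mathcal S$. Such a number has denominator at most $2^nR_0!$, which has polynomially many digits when the rewards are polynomially bounded integers. Theorem~\ref{th:size}(b) excludes this formula, and every other formula whose values have polynomially many digits for such rewards.

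\section{Conclusion}
\label{sec:conclusion}

When the number of traps is part of the input, the booby trap game on the complete hypergraph is as hard to solve as a zero-sum game whose payoffs are given by an arbitrary circuit. This holds even for polynomially bounded integer rewards, and it confirms the expectation of \cite{LL} that the game has no simple general solution.

Our results concern exact and very accurate solutions, and they do not preclude efficient approximation to a fixed relative error. The proof of EXP-hardness also needs $k$ to grow. For fixed $k$, the Hider has polynomially many pure strategies, so the Searcher has an optimal strategy of polynomial size and the decision problem lies in NP. We do not know whether the case $k=2$ can be solved in pseudopolynomial time, as the case $k=1$ can.

\end{document}
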